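\documentclass{article}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{An Elementary Derivation of the Generalized $F$ Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the Dunkl--Ramirez formulas for the density and the distribution function of $((\alpha_1\chi^2_{m_1}+\cdots+\alpha_r\chi^2_{m_r})/|m|)/(\chi^2_\nu/\nu)$, with independent chi-square variables. It uses the exponential series, the addition rule for gamma densities, and one gamma integral.
\end{abstract}

\noindent\textbf{Key Words:} Generalized $F$ distribution, gamma convolution, Lauricella function.

\section{Introduction}

Let $\chi^2_{m_1},\ldots,\chi^2_{m_r}$ and $V=\chi^2_\nu$ be independent chi-square variables, and fix weights $\alpha_1\geq\cdots\geq\alpha_r>0$. Put $T=\alpha_1\chi^2_{m_1}+\cdots+\alpha_r\chi^2_{m_r}$ and $|m|=m_1+\cdots+m_r$. The ratio
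\begin{equation}
W=\frac{T/|m|}{V/\nu}
\end{equation}
is said to have the \textit{generalized $F$ distribution}. We denote its $pdf$ by $h_W$ and its $cdf$ by $H_W$. Any $r\geq1$ is allowed, the weights may coincide, and the degrees of freedom may be any positive real numbers.

Dunkl and Ramirez (1999) showed that $h_W$ is an elementary multiple of a Gauss series ${}_2F_1$ when $r=2$, and that for every $r\geq2$ the $cdf$ is an elementary multiple of a Lauricella series $F_D^{(r)}$. These are their Theorems 2 and 3, and we prove both under the same numbers. The idea is that integrating a density means convolving it with the constant $1$, and that this constant has the same expansion as a gamma density, with shape one and rate zero. The $cdf$ therefore comes from the same calculation as the $pdf$, with one more factor.

\section{The Distribution of $T$}

Robbins and Pitman (1949) expanded a scaled chi-square law as a mixture of chi-square laws and combined such mixtures by convolution; Mathai (1982) gave the $pdf$ of a sum of gamma variables as a multiple series. Equation \ref{fS} below is their result, and we include its proof. Equation \ref{FS} extends the classical series for the incomplete gamma function. Ding (1992) used a series of the same type for the noncentral chi-square $cdf$.

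\subsection{Notation}

Write $b_i=m_i/2$, $b=|m|/2$, and $n=\nu/2$. As in Dunkl and Ramirez (1999), set
\begin{gather*}
u_i=1-\frac{\alpha_r}{\alpha_i},\qquad A=\prod_{i=1}^r(1-u_i)^{b_i},\qquad a=\frac{\nu\alpha_r}{|m|},\qquad t(y)=\frac{y}{a+y},\\
B_0=a^n\frac{\Gamma(b+n)}{\Gamma(b)\Gamma(n)},\qquad B_1(y)=\frac{y^{b-1}}{(a+y)^{b+n}}.
\end{gather*}
Thus $0\leq u_i<1$ and $u_r=0$. With $(p)_k=\Gamma(p+k)/\Gamma(p)$, the Lauricella function is defined for $|z_i|<1$ by
\begin{equation}
F_D^{(s)}(\lambda;p_1,\ldots,p_s;\gamma;z_1,\ldots,z_s)
=\sum_{k_1,\ldots,k_s\geq0}\frac{(\lambda)_{k_1+\cdots+k_s}}{(\gamma)_{k_1+\cdots+k_s}}\prod_{i=1}^s\frac{(p_i)_{k_i}}{k_i!}z_i^{k_i}. \label{FD}
\end{equation}
Here $F_D^{(1)}={}_2F_1$ and $F_D^{(0)}=1$. For nonnegative integers $\mathbf{k}=(k_1,\ldots,k_{r-1})$, with sum $|\mathbf{k}|$, put
\begin{equation*}
c(\mathbf{k})=A\prod_{i=1}^{r-1}\frac{(b_i)_{k_i}}{k_i!}u_i^{k_i}.
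\end{equation*}
Every series below has nonnegative terms, so Tonelli's theorem justifies all rearrangements and termwise integrations.

\subsection{Series for the $pdf$ and $cdf$ of $T$}

For $p>0$ and $x>0$, let $g_p(x)=x^{p-1}e^{-x}/\Gamma(p)$, the density of $\chi^2_{2p}/2$. Write $(f*g)(x)=\int_0^xf(v)g(x-v)\,dv$. The beta integral gives the addition rule
\begin{equation}
g_p*g_q=g_{p+q}. \label{add}
\end{equation}
Since $x^kg_p(x)=(p)_k\,g_{p+k}(x)$, the exponential series gives, for every $u\geq0$,
\begin{equation}
e^{ux}g_p(x)=\sum_{k=0}^\infty\frac{(p)_k}{k!}u^k\,g_{p+k}(x). \label{exp}
\end{equation}
It is convenient to rescale $T$ to $S=T/(2\alpha_r)$.

\begin{theorem}
\label{thS}For $x>0$, the $pdf$ and $cdf$ of $S$ are
\begin{align}
f_S(x)&=\sum_{\mathbf{k}}c(\mathbf{k})\,g_{b+|\mathbf{k}|}(x), \label{fS}\\
P[S\leq x]&=\sum_{\mathbf{k}}\sum_{l=0}^\infty c(\mathbf{k})\,g_{b+|\mathbf{k}|+l+1}(x). \label{FS}
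\end{align}
\end{theorem}

\begin{proof}
The $i$th summand of $S$ is $(\chi^2_{m_i}/2)/(1-u_i)$, which has density $(1-u_i)^{b_i}e^{u_ix}g_{b_i}(x)$; for $i=r$ this is just $g_{b_r}$. Expand the other $r-1$ densities by Equation \ref{exp} and convolve all $r$ by Equation \ref{add} to get Equation \ref{fS}. For $p=u=1$, Equation \ref{exp} reads $1=\sum_{l\geq0}g_{l+1}(x)$. As $P[S\leq x]=(f_S*1)(x)$, one more use of Equation \ref{add} gives Equation \ref{FS}.
\end{proof}

\section{Exact Expressions for the Distribution of $W$}

Dunkl and Ramirez (1999) obtained $h_W$ from the Robbins--Pitman mixture. To reach $H_W$, they rewrote $h_W$ with the simplex integral for $F_D^{(r-1)}$, integrated, made a change of $r$ variables, and returned to a series through the simplex integral for $F_D^{(r)}$.

Kumar and Kalyani (2014, Section III) computed the same probability by conditioning on the denominator. They began with the $cdf$ of $T$ as a confluent Lauricella function $\Phi_2$, a form found by Laplace inversion (see Kabe (1962) and Paris (2011)), and applied an integral formula connecting $\Phi_2$ with $F_D$. The resulting $F_D$ has arguments $-|m|y/(\nu\alpha_i)$, where its series can diverge, so they transformed the analytically continued function. A different transformation of that kind would lead to Theorem \ref{thH}.

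We also condition on the denominator, but start from Theorem \ref{thS}, which leads directly to the required series. Put $U=V/2$. Then $W=aS/U$, where $U$ has density $g_n$ and is independent of $S$. For $y>0$ and $j=0,1,\ldots$, the gamma integral gives
\begin{align}
\pi_j(y):=E\,g_{b+j+1}(yU/a)
&=\frac{(y/a)^{b+j}}{\Gamma(b+j+1)\Gamma(n)}\int_0^\infty v^{b+n+j-1}e^{-(1+y/a)v}\,dv \notag\\
&=\frac{\Gamma(b+n+j)}{\Gamma(b+j+1)\Gamma(n)}\,\frac{a^ny^{b+j}}{(a+y)^{b+n+j}} \notag\\
&=B_0\,yB_1(y)\,\frac{(b+n)_j}{(b)_{j+1}}\,t(y)^j. \label{pi}
\end{align}

\subsection{The $pdf$ of $W$}

\begin{theorem}
\label{thh}For $w>0$ and $t=t(w)$,
\begin{equation}
h_W(w)=AB_0B_1(w)\,F_D^{(r-1)}(b+n;b_1,\ldots,b_{r-1};b;tu_1,\ldots,tu_{r-1}). \label{hW}
\end{equation}
In particular, when $r=2$,
\begin{equation*}
h_W(w)=AB_0B_1(w)\,{}_2F_1\left(\frac{\nu+|m|}{2},\frac{m_1}{2};\frac{|m|}{2};\Bigl(1-\frac{\alpha_2}{\alpha_1}\Bigr)\frac{w}{a+w}\right).
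\end{equation*}
\end{theorem}

\begin{proof}
Conditioning on $U$ gives $wh_W(w)=E[(wU/a)f_S(wU/a)]$. By Equations \ref{fS} and \ref{pi}, with $xg_p(x)=p\,g_{p+1}(x)$,
\begin{equation*}
h_W(w)=\frac1w\sum_{\mathbf{k}}c(\mathbf{k})(b+|\mathbf{k}|)\,\pi_{|\mathbf{k}|}(w)
=B_0B_1(w)\sum_{\mathbf{k}}\frac{(b+n)_{|\mathbf{k}|}}{(b)_{|\mathbf{k}|}}\,c(\mathbf{k})\,t^{|\mathbf{k}|}.
\end{equation*}
By the definition in Equation \ref{FD}, this is Equation \ref{hW}.
\end{proof}

\subsection{The $cdf$ of $W$}

The proof of the main theorem does not depend on Theorem \ref{thh}.

\begin{theorem}
\label{thH}For $y>0$ and $t=t(y)$,
\begin{multline}
H_W(y)=AB_0\,\frac{y^{|m|/2}}{(|m|/2)(a+y)^{(\nu+|m|)/2}}\\
\times F_D^{(r)}\left(\frac{\nu+|m|}{2};\frac{m_1}{2},\ldots,\frac{m_{r-1}}{2},1;\frac{|m|}{2}+1;tu_1,\ldots,tu_{r-1},t\right). \label{HW}
\end{multline}
\end{theorem}

\begin{proof}
Since $H_W(y)=P[S\leq yU/a]$, put $x=yU/a$ in Equation \ref{FS} and take expectations. By Equation \ref{pi} and $(b)_{j+1}=b\,(b+1)_j$,
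\begin{align}
H_W(y)&=\sum_{\mathbf{k},l}c(\mathbf{k})\,\pi_{|\mathbf{k}|+l}(y) \label{Hpi}\\
&=\frac{AB_0\,y^b}{b\,(a+y)^{b+n}}\sum_{\mathbf{k},l}\frac{(b+n)_{|\mathbf{k}|+l}}{(b+1)_{|\mathbf{k}|+l}}\,t^l\prod_{i=1}^{r-1}\frac{(b_i)_{k_i}}{k_i!}(tu_i)^{k_i}. \notag
\end{align}
Because $(1)_l/l!=1$, the last sum is the series in Equation \ref{FD} with $s=r$, $k_r=l$, $p_r=1$, and $z_r=t$. All of its arguments lie in $[0,1)$.
\end{proof}

\section{Local Truncation Error}

The series that Dunkl and Ramirez (1999, Equation 22) use for computation is already present in Equation \ref{Hpi}. Grouping the terms with $|\mathbf{k}|+l=j$ gives
\begin{equation*}
H_W(y)=\sum_{j=0}^\infty C_j\,\pi_j(y),\qquad C_j=\sum_{|\mathbf{k}|\leq j}c(\mathbf{k}).
\end{equation*}
Integrating Equation \ref{fS} shows that $C_j$ is nondecreasing with limit $1$. For an integer $\tau\geq0$, Equation \ref{pi} gives
\begin{equation*}
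R_\tau(y):=\sum_{j>\tau}\pi_j(y)=\pi_{\tau+1}(y)\,{}_2F_1\bigl(b+n+\tau+1,1;b+\tau+2;t(y)\bigr).
\end{equation*}
Their Theorem 4 now follows by their own argument.

\begin{theorem}
For $y>0$,
\begin{equation*}
0\leq\sum_{j=0}^\tau C_j\,\pi_j(y)+R_\tau(y)-H_W(y)\leq(1-C_{\tau+1})R_\tau(y).
\end{equation*}
\end{theorem}

\begin{proof}
The middle expression equals $\sum_{j>\tau}(1-C_j)\pi_j(y)$, and $0\leq1-C_j\leq1-C_{\tau+1}$ for $j>\tau$.
\end{proof}

\section{Conclusion}

The $pdf$ and $cdf$ of the generalized $F$ distribution follow from Equations \ref{add}, \ref{exp}, and \ref{pi}. The formulas and the mixture expansion are known; the simplification comes from using that expansion at $u=1$ as well, before averaging over the denominator. This removes the simplex integrals and the Jacobian of the original proof, as well as the Laplace inversion and analytic continuation of the route through $\Phi_2$. Nothing about $F_D$ is needed beyond its definition. The proof also explains the last parameter $1$ and the last argument $t(y)$ in Equation \ref{HW}: they come from the constant function $1=e^xg_1(x)$.

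\end{document}
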